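# Imputation Error Is Not Amplified for Random Tasks: Linear Contextual Bandits with Arbitrary Missing Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pretrained model can impute missing contexts for a linear bandit. For large action sets, existing regret bounds multiply its error by a power of the dimension $d$ and restrict the temporal dependence of the missing variables. We show that both costs disappear when the reward parameter is drawn from a Gaussian prior, independently of the contexts and the pretrained model. If the weights of the imputed features are known, our algorithm earns, up to $\tilde O(d^{5/3}T^{2/3})$, as much as the imputation policy that is told the true parameter. This holds for every context process, every imputation model and any number of actions. The rate improves to $\sqrt T$ on combinatorial action sets, and a polynomial-time variant has regret $\tilde O((dT)^{7/8})$. With $k$ unknown imputed weights, martingale noise and imputation bias $\epsilon$, we obtain regret $16\epsilon T+(d\log T)^{O(k+1)}\sqrt T$. The worst-case coefficient of $\epsilon T$ is known to be $\tilde\Theta(\sqrt d)$.

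## 1 INTRODUCTION

Contextual bandits model repeated decisions made with side information. In mobile health and online education, part of that information is unavailable when the decision is made, although it is recorded in historical data. It is natural to train a model on those data and impute what is missing.

Yan, Zhang and Guo (2025) analyze this strategy for linear rewards. They state a regret bound $\tilde O(d\sqrt T+d^{3/2}\delta_0T)$, where $\delta_0$ measures imputation error. This leaves two questions. Must the error of a single imputed feature be multiplied by a power of the total dimension? Can one remove their Assumption 4.1, which makes the unpredictable part of the context a martingale difference? That assumption excludes autoregressive latent states, and they suggest that such models need separate treatments.

For a worst-case parameter, the lower bounds for misspecified linear bandits stand in the way. Those bounds use an error tailored to the reward parameter. A model trained without rewards cannot be tailored in this way, because it is fixed before the downstream task is drawn. We show that this order of events suffices, even when the errors change arbitrarily over time.

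**Our contributions.** We work with a known Gaussian prior. Let $k$ be the number of imputed features whose weights are uncertain.

- For $k=0$, the algorithm LAMP has regret $\tilde O(d^{5/3}T^{2/3})$ against the imputation policy that knows the parameter. The bound contains no imputation error, mixing time or number of actions. It improves to $\tilde O(d^{7/4}\sqrt{T/\kappa})$ if each feature vector is at distance at least $\kappa$ from the convex hull of the others (Theorem 4.1). A polynomial-time algorithm achieves $\tilde O((dT)^{7/8})$ (Theorem 4.2).
- For general $k$, martingale noise and bias $\epsilon$, we obtain regret $16\epsilon T+(d\log T)^{O(k+1)}\sqrt T$ under arbitrary observed contexts (Theorem 4.3). The exponential dependence on $k$ is necessary in our general model (Proposition 5.1).
- In the model of Yan et al., these results replace the factor $d^{3/2}$ by a constant. For $k=0$ and the action sets above, the imputation error enters only through its square (Corollary 4.1).

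### 1.1 Related works

**Bandits with partially observed contexts.** Besides Yan et al. (2025), Hu and Simchi-Levi (2025) study pretrained imputation with i.i.d. contexts and finitely many actions. Temporal dependence has been handled under mixing (Abélès et al., 2025), autoregressive dynamics (Trella et al., 2024) and hidden Markov dynamics (Li and Stoltz, 2026). Theorems 4.1 and 4.2 assume no model of the dynamics.

**Misspecified and corrupted bandits.** With misspecification $\epsilon$, the best general bound is $\tilde O(d\sqrt T+\sqrt d\,\epsilon T)$ (Lattimore et al., 2020; Foster et al., 2020). The factor $\sqrt d$ is necessary in the worst case (Du et al., 2020; Van Roy and Dong, 2019; Lattimore et al., 2020). Maran and Szepesvári (2026) remove its kernel analogue under spectral conditions. EXP4 (Auer et al., 2002) and random-effect models (Zhu and Kveton, 2022) avoid it at a cost polynomial in the number of actions. Corruption-robust methods measure regret on clean rewards and pay linearly in the corruption budget (He et al., 2022; Di and Gu, 2026). We measure the rewards actually received and allow a budget of order $T$.

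**Connections to broader areas.** Our algorithm reveals the parameter gradually, as in stochastic localization (Eldan, 2013). It limits dependence by adding noise, as in adaptive data analysis (Dwork et al., 2015). Assigning one online learner to each step of a greedy procedure follows Streeter and Golovin (2008) and Niazadeh et al. (2021). Steering a random point by conditional expectations underlies computational concentration of measure (Etesami et al., 2020; Beigi et al., 2025). Bregman divergences of Gaussian-smoothed maxima appear in Abernethy et al. (2014). Kannan et al. (2018) perturb the contexts afresh in every round, whereas our only source of smoothing is one draw of the parameter.

**Notation.** We assume $T\ge3$ and write $\iota=\log T$. The letter $C$ denotes an absolute constant, and $\tilde O$ hides powers of $\log(dT)$. Unmarked norms are Euclidean or operator norms, and $\|v\|_M^2=v^\top Mv$. We write $\mathrm{Hel}^2(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$.

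## 2 PROBLEM SETUP

The task is $\theta^\star=\theta_0+\Sigma_0^{1/2}\theta$, where $\theta\sim N(0,I_d)$ and $(\theta_0,\Sigma_0)$ is known. The covariance may be singular. Each round $t\le T$ has two steps.

(a) **Context generation.** A full context $Y_t$ is generated, and the learner sees a partial context $S_t$.

(b) **Action and reward.** The learner chooses $A_t$ from a finite set $\mathcal A_t$ and receives $R(t,A_t)$, where $R(t,a)=\langle\theta^\star,\Phi(Y_t,a)\rangle+\eta_t$.

The process $(Y_t,S_t,\eta_t)_{t\le T}$ is exogenous and independent of $\theta$, and its law is otherwise arbitrary. A pretrained model $\hat p$, also independent of $\theta$, supplies $\hat\phi_{t,a}=\mathbb E_{\hat p}[\Phi(Y_t,a)\mid S_{1:t}]$. We can then write

$$R(t,a)=o_t(a)+\langle\theta,\phi_t(a)\rangle+\zeta_t(a).\tag{2.1}$$

Here $o_t(a)=\langle\theta_0,\hat\phi_{t,a}\rangle$ and $\phi_t(a)=\Sigma_0^{1/2}\hat\phi_{t,a}$ are observed before acting. The residual $\zeta_t(a)=\langle\theta^\star,\Phi(Y_t,a)-\hat\phi_{t,a}\rangle+\eta_t$ is hidden.

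Our theorems apply to every exogenous model of the form (2.1) that satisfies two assumptions.

**Assumption 2.1.** We have $|o_t(a)|\le1$, $|\zeta_t(a)|\le1$ and $\phi_t(a)\in\mathcal K$. The seminorm $\|x\|_{\mathcal K}=\sup_{\phi\in\mathcal K}|\langle x,\phi\rangle|$ satisfies $\mathbb E\|\theta\|_{\mathcal K}^2\le1$.

This puts the rewards on a unit scale, and it implies $\|\phi_t(a)\|\le1$.

**Assumption 2.2 (Error dimension $k$).** The observed sequence $(\mathcal A_t,o_t,\phi_t)_{t\le T}$ is independent of $\theta$. Given this sequence and the projection of $\theta$ on a known $k$-dimensional subspace, $(\zeta_t)_{t\le T}$ is independent of $\theta$.

In the imputation model, $\Phi-\hat\phi$ vanishes on observed coordinates, so $k$ is at most the number of imputed coordinates. If their weights are known, then $k=0$. This is the case in the lower-bound instance of Yan et al.

Let $a_t(x)$ maximize $o_t(a)+\langle x,\phi_t(a)\rangle$, with fixed tie-breaking. The *plug-in oracle* knows the task and plays $\hat A_t=a_t(\theta)$. Our main quantity is

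$$\mathcal R_T=\sum_{t=1}^T\mathbb E\big[R(t,\hat A_t)-R(t,A_t)\big].$$

Both terms are true rewards, so each includes the residual at the chosen action.

**Remark 2.1.** Yan et al. define regret against an oracle that sees $Y_t$. That regret can be linear even under perfect imputation. For example, let $\Phi(y,a)=ay$ with $a\in\{\pm1\}$, and let the $Y_t$ be hidden independent fair signs. Every learner then loses $|\theta^\star|$ per round. Section 4.3 therefore uses their alternative benchmark, the conditional-mean oracle.

## 3 THE LAMP ALGORITHM

We first take $k=0$. Estimating $\theta$ is impossible in general, because $\zeta_t$ can imitate a linear function. *Layered Adaptation with Masked Parameters* (LAMP) instead builds an input $x$ for the map $a_t$ as a sum of small increments. Each increment is chosen by its own exponential-weights learner, called a layer.

Layer $l$ draws a Gaussian mask $Z_l$ once and adds $\langle Z_l,\phi_t(A_t)\rangle$ to every reward it sees. By (2.1), it interacts only with the task $\theta_l=\theta+Z_l$. However long it runs, it learns no more about $\theta$ than this noisy copy and the earlier ones reveal.

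Set

$$G=2(\sqrt d+\sqrt{8\iota}),\quad r=\frac1{\sqrt{32\iota}},\quad \nu=\frac{r^2}{G^2},\quad \Lambda=\frac1\nu-1,\quad s_l=(1-\nu)^l.$$

Note that $1/\nu=\tilde O(d)$. Let $h_t(x)=\max_a\{o_t(a)+\langle x,\phi_t(a)\rangle\}$ and $\varphi_t(x)=\phi_t(a_t(x))$. For $\xi\sim N(0,s_lI)$, define

$$p_{t,l}(a\mid x)=\mathbb P(a_t(x+\xi)=a),\quad h_{t,l}(x)=\mathbb E h_t(x+\xi),\quad b_{t,l}(x)=\mathbb E\langle\xi,\varphi_t(x+\xi)\rangle.$$

The learner knows these functions before acting. The function $h_{t,l}$ is convex, with gradient $\mathbb E\varphi_t(x+\xi)$.

Let $\mathcal W_l$ be a net of the ball of radius $r\sqrt{s_l}$, with mesh $\sqrt{s_l}/T^2$ and at most $(3T^2)^d$ points.

**Algorithm 1 (LAMP).** The inputs are $L$, probabilities $\rho_l$ with $\sum_l\rho_l\le1$, and learning rates $\lambda_l$. Draw independent masks $Z_l\sim N(0,(s_l/\nu)I)$ and set all scores $\Pi_l(w)$, $w\in\mathcal W_l$, to zero. In round $t$:

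1. Set $x_{t,0}=0$. For $l=1,\dots,L$, write $x=x_{t,l-1}$ and add to each $\Pi_l(w)$ the known quantity
$$c_{t,l}(w)=b_{t,l}(x+w)+\Lambda\big[h_{t,l}(x+w)-\langle w,\nabla h_{t,l}(x+w)\rangle\big].$$
Draw $w_{t,l}$ from $q_{t,l}\propto\exp(\lambda_l\Pi_l)$ and set $x_{t,l}=x+w_{t,l}$. Draw a proposal $A_{t,l}\sim p_{t,l}(\cdot\mid x_{t,l})$.

2. Select at most one layer, choosing layer $l$ with probability $\rho_l$. If none is selected, play $A_{t,L}$.

3. If layer $l$ is selected, play $A=A_{t,l}$. Put $p_w=p_{t,l}(\cdot\mid x_{t,l-1}+w)$ and $\bar p=\sum_wq_{t,l}(w)p_w$. Add to each $\Pi_l(w)$ the estimate
$$\hat J_{t,l}(w)=\frac{R(t,A)+\langle Z_l,\phi_t(A)\rangle}{\rho_l}\min\Big\{\frac{p_w(A)}{\bar p(A)},4\Big\}.$$

We put $\hat J_{t,l}=0$ when layer $l$ is not selected. Including the known term before sampling is the optimistic update of Rakhlin and Sridharan (2013).

## 4 REGRET ANALYSIS

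Section 4.1 explains why the residuals drop out. Section 4.2 states the regret bounds, and Section 4.3 applies them to imputation.

### 4.1 Characterizing the effect of imputation error

Let $k=0$ and condition on the entire sequence $(\mathcal A_t,o_t,\phi_t,\zeta_t)_t$. Define

$$F_t(m,x)=(o_t+\zeta_t)(a_t(x))+\langle m,\varphi_t(x)\rangle.$$

For $\xi\sim N(0,s_lI)$, put

$$J_{t,l}(m,x)=\mathbb EF_t(m,x+\xi),\qquad V_{t,l}(m,x)=\mathbb EF_t(m+\xi,x+\xi)=J_{t,l}(m,x)+b_{t,l}(x).$$

Thus $V_{t,l}(m,x)$ is the value of starting at $x$ and copying the unrevealed part of the task exactly. In particular, $V_{t,0}(0,0)=\mathbb ER(t,\hat A_t)$.

Let $m_l=\mathbb E[\theta\mid\theta_1,\dots,\theta_l]$, with $m_0=0$, and let $w_l^*=m_l-m_{l-1}$. The learner does not know these vectors. Define

$$\mathrm{Loss}_l=\sum_t\mathbb E\big[V_{t,l}(m_l,x_{t,l-1}+w_l^*)-V_{t,l}(m_l,x_{t,l})\big].$$

**Lemma 4.1.** For every $l\le L$,

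$$\sum_t\mathbb E\big[R(t,\hat A_t)-R(t,A_{t,l})\big]\le\sum_{i\le l}\mathrm{Loss}_i+T\sqrt{s_l}.$$

Layer $l$ should therefore optimize for $m_l$, but it receives rewards for $\theta_l$. The correction $c_{t,l}$ makes this mismatch work in its favor. Write $B_{t,l}(y,x)=h_{t,l}(y)-h_{t,l}(x)-\langle\nabla h_{t,l}(x),y-x\rangle\ge0$.

**Lemma 4.2.** Let $x=x_{t,l-1}$ and $\Psi_t(w)=J_{t,l}(\theta_l,x+w)+c_{t,l}(w)$. For every $w$,

$$V_{t,l}(m_l,x+w_l^*)-V_{t,l}(m_l,x+w)=\Psi_t(w_l^*)-\Psi_t(w)-\Lambda B_{t,l}(x+w_l^*,x+w).$$

Both lemmas are proved in Appendix A. The objective $\Psi_t$ is the one that layer $l$ estimates, and the comparator $w_l^*$ does not depend on $t$. An adversarial regret bound therefore applies. The increments are small relative to the smoothing, so the estimates have small variance for any number of actions.

### 4.2 Regret analysis under general context distributions

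**Definition 4.1.** For $\kappa\in(0,1]$, the actions are *$\kappa$-exposed* if, for every $t$ and $a$, some unit vector $n_a$ satisfies $\langle n_a,\phi_t(a)-\phi_t(b)\rangle\ge\kappa$ for all $b\ne a$.

Every subset of $d^{-1}\{0,1\}^d$ is $d^{-3/2}$-exposed. Features of equal norm at pairwise distance at least $\delta$ are $\min\{1,\delta^2/2\}$-exposed.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2 with $k=0$, LAMP can be tuned so that

$$\mathcal R_T=\tilde O\big(d^{5/3}T^{2/3}\big).$$

If the actions are $\kappa$-exposed, it can be tuned so that

$$\mathcal R_T=\tilde O\big(d^{7/4}\sqrt{T/\kappa}\big).$$

The tuning depends only on $d$, $T$ and, in the second case, $\kappa$.

The proof is in Appendix B. The residuals may be as large as the signal and may be a different function of the action in every round.

LAMP takes time exponential in $d$. Replacing exponential weights by gradient steps gives the next result, proved in Appendix C.

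**Theorem 4.2.** Under Assumptions 2.1 and 2.2 with $k=0$, an algorithm running in time polynomial in $d$, $T$ and $\max_t|\mathcal A_t|$ achieves $\mathcal R_T=\tilde O((dT)^{7/8})$.

We now allow unknown weights on the imputed features.

**Assumption 4.1.** There is a filtration $(\mathcal F_t)$, independent of the learner's randomness, for which $(\theta,\mathcal A_t,o_t,\phi_t)$ is $\mathcal F_{t-1}$-measurable and $\zeta_t$ is $\mathcal F_t$-measurable. For a known $\epsilon\in(0,1]$, we have $|\mathbb E[\zeta_t(a)\mid\mathcal F_{t-1}]|\le\epsilon$.

**Theorem 4.3.** Under Assumptions 2.1, 2.2 and 4.1, there is an algorithm such that, for all $\mathcal F_{t-1}$-measurable actions $A_t^\circ$,

$$\sum_t\mathbb E\big[R(t,A_t^\circ)-R(t,A_t)\big]\le16\epsilon T+d^{5+k/2}(C\log T)^{C(k+1)}\sqrt T.$$

The proof is in Appendix D. It needs no geometric condition on the actions.

### 4.3 Application of Theorems 4.1 and 4.3

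Return to the imputation model. Following Yan et al., let

$$D_t=\tfrac12\mathrm{KL}\big(\mathbb P(Y_t\mid S_{1:t})\,\|\,\hat p(Y_t\mid S_{1:t})\big).$$

Let $A_t^\dagger$ maximize $\langle\theta^\star,\mathbb E[\Phi(Y_t,a)\mid S_{1:t}]\rangle$, and let $\mathcal R_T^\dagger$ be the expected regret against these actions.

Write $\Phi^{\rm mis}$ for the imputed coordinates and $\theta^{\rm mis}$ for their weights. Let $k$ be the rank of the prior covariance of $\theta^{\rm mis}$. We fix the scale by assuming

$$|\eta_t|\le1,\qquad \mathbb E\sup_{y,a}\langle\theta^\star,\Phi(y,a)\rangle^2\le1,\qquad \mathbb P\Big(\sup_{y,a}|\langle\theta^{\rm mis},\Phi^{\rm mis}(y,a)\rangle|>1\Big)\le T^{-4}.$$

**Corollary 4.1.** Each of the following bounds is achievable.

(i) For every context process and every $k$,
$$\mathcal R_T^\dagger\le4\sum_t\mathbb E\sqrt{D_t}+\tilde O\big(d^{5/3}T^{(k+2)/(k+3)}\big).$$

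(ii) Suppose $D_t\le D$ for a known $D\in(0,1]$. Suppose also that, given $(S_{1:t},Y_{1:t-1},\eta_{1:t-1})$, the noise $\eta_t$ is centered and $\Phi(Y_t,a)$ has mean $\mathbb E[\Phi(Y_t,a)\mid S_{1:t}]$. Then
$$\mathcal R_T^\dagger\le32T\sqrt D+d^{5+k/2}(C\log T)^{C(k+1)}\sqrt T.$$

(iii) For every context process, if $k=0$ and the actions are $\kappa$-exposed,
$$\mathcal R_T^\dagger\le\frac{104}{\kappa^2}\sum_t\mathbb ED_t+\tilde O\big(d^{7/4}\sqrt{T/\kappa}\big).$$

The proof is in Appendix E. Part (ii) has the martingale structure assumed by Yan et al. Parts (i) and (iii) also cover autoregressive, long-memory and nonstationary latent states, and their algorithms do not need to know $D_t$.

**Nonparametric model.** In the $\beta$-Hölder example of Yan et al., $N$ auxiliary samples give $\mathbb ED_t\lesssim N^{-2\beta/(2\beta+d_S)}$, where $d_S$ is the observed dimension. Under the conditions of (iii), with $d$ and $\kappa$ fixed, regret $\tilde O(\sqrt T)$ follows from

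$$N\gtrsim T^{(2\beta+d_S)/(4\beta)}.$$

This is the square root of the sample size that their bound requires. Their lower bound does not apply, since its two actions have the same $\phi_t$ in the rounds where the missing feature matters.

## 5 LOWER BOUNDS

The following Bayesian version of the construction of Du et al. (2020) and Lattimore et al. (2020) shows the role of Assumption 2.2.

**Proposition 5.1.** Let $1\le k\le d$ and $\epsilon\le\min\{1,\sqrt{8\iota/k}\}$. There is a noiseless instance satisfying Assumptions 2.1, 2.2 and 4.1 on which every algorithm has

$$\mathcal R_T\ge\Big(\sqrt{\frac{k}{4\pi\log T}}-1\Big)\epsilon T-1.$$

*Proof.* Put $\Delta=\epsilon\sqrt{k/(8\iota)}\le1$. Take actions $a\in\{\pm1\}^k$, with $\phi(a)=(\Delta a/k,0)$ and $o=0$. Let

$$\zeta(a)=-\langle\theta,\phi(a)\rangle\,\mathbf 1\{|\langle\theta,\phi(a)\rangle|\le\epsilon\}.$$

The plug-in oracle earns at least $\|\theta\|_{\mathcal K}-\epsilon$ per round, and $\mathbb E\|\theta\|_{\mathcal K}=\Delta\sqrt{2/\pi}$.

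A fixed action has nonzero reward with probability at most $2T^{-4}$. Apply a union bound to the actions that the learner would choose on seeing only zeros. It receives a nonzero reward with probability at most $2T^{-3}$. By Cauchy–Schwarz, its expected total reward is at most $T\sqrt{2T^{-3}}\le1$. ∎

Taking $k=d$ and $\Delta=1$ gives $\mathcal R_T\ge T/2-1$ for every $T\le e^{d/100}$. These actions are $d^{-3/2}$-exposed, so both bounds of Theorem 4.1 fail if the error may depend on the whole task. Taking also $T=\lfloor e^{ck}\rfloor$ for a small constant $c$ shows that the coefficient of $\sqrt T$ in Theorem 4.3 must be exponential in $k$.

**Discussion and future directions.** For Gaussian tasks, errors that do not depend on the task cost only a sublinear amount relative to the plug-in oracle, whatever their temporal structure. The guarantees are averages over a known prior. We do not know whether the exponent $2/3$ is optimal, and we make no such claim for the powers of $d$. The error in Proposition 5.1 is nonlinear in the $k$ coordinates, whereas imputation error is linear in them. Whether this linearity permits polynomial dependence on $k$ is open, as is the extension to other priors.

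## A Proofs of Lemmas 4.1 and 4.2

Let $\mathcal G_l$ be generated by $\theta_1,\dots,\theta_l$ and all of the learner's random seeds other than the masks. Gaussian conditioning gives

$$\theta\mid\mathcal G_l\sim N(m_l,s_lI),\qquad w_l^*=\nu(\theta_l-m_{l-1})\sim N(0,\nu s_{l-1}I),$$

and $w_l^*$ is independent of $\mathcal G_{l-1}$. In particular, $\theta_l=m_l+\Lambda w_l^*$.

*Proof of Lemma 4.1.* Layer $l$ uses only the earlier increments and the masked rewards of its own proposals. Those rewards equal $o_t(A)+\langle\theta_l,\phi_t(A)\rangle+\zeta_t(A)$. By induction on $t$ and $l$, both $x_{t,l}$ and $A_{t,l}$ are $\mathcal G_l$-measurable.

Since $\nu s_{l-1}+s_l=s_{l-1}$,

$$\mathbb E\big[V_{t,l}(m_{l-1}+w_l^*,x_{t,l-1}+w_l^*)\mid\mathcal G_{l-1}\big]=V_{t,l-1}(m_{l-1},x_{t,l-1}).$$

The losses therefore telescope:

$$\sum_{i\le l}\mathrm{Loss}_i=\sum_t\mathbb E\big[V_{t,0}(0,0)-V_{t,l}(m_l,x_{t,l})\big].$$

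Finally, $\mathbb ER(t,A_{t,l})=\mathbb EJ_{t,l}(m_l,x_{t,l})$ and $b_{t,l}\le\mathbb E\|\xi\|_{\mathcal K}\le\sqrt{s_l}$. ∎

*Proof of Lemma 4.2.* Drop the indices $t,l$. The function $J(m,y)$ is affine in $m$, with slope $\nabla h(y)$. Substituting $\theta_l=m_l+\Lambda w^*$ gives

$$\begin{aligned}\Psi(w)&=V(m_l,x+w)+\Lambda\big[h(x+w)+\langle w^*-w,\nabla h(x+w)\rangle\big]\\&=V(m_l,x+w)+\Lambda h(x+w^*)-\Lambda B(x+w^*,x+w).\end{aligned}$$

Subtract this from the same identity at $w=w^*$. ∎

## B Proof of Theorem 4.1

### B.1 Technical lemmas

By Jensen's inequality, a centered Gaussian $X$ with covariance at most $I$ satisfies $\mathbb E\|X\|_{\mathcal K}^2\le1$. By Gaussian concentration, the events $\|X\|_{\mathcal K}>1+y$ and $\|X\|>\sqrt d+y$ each have probability at most $e^{-y^2/2}$.

**Lemma B.1.** Let $P$ be an orthogonal projection and $\xi\sim N(0,sI)$, with $0<s\le1$. The function $f(x)=\mathbb EF_t(m+P\xi,x+\xi)$ satisfies

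$$\nabla f(x)=\mathbb E\big[F_t(m+P\xi,x+\xi)\,\xi/s-P\varphi_t(x+\xi)\big],$$

$$|f|\le\|m\|_{\mathcal K}+3,\qquad\|\nabla f\|\le\frac{\|m\|_{\mathcal K}+4}{\sqrt s},\qquad\|\nabla^2f\|\le\frac{2\|m\|_{\mathcal K}+7}{s}.$$

*Proof.* For a unit vector $v$, a Gaussian change of variables gives

$$f(x+\tau v)=\mathbb E\Big[F_t(m+P\xi-\tau Pv,x+\xi)\,e^{\tau\langle v,\xi\rangle/s-\tau^2/(2s)}\Big].$$

The first factor is affine in $\tau$. Its slope has absolute value at most 1, and its value at zero has $L^2$ norm at most $\|m\|_{\mathcal K}+3$. Differentiate once and twice at zero, and apply Cauchy–Schwarz. ∎

The next lemma says that, for exposed actions, a shift that changes the action distribution must have a large Bregman divergence.

**Lemma B.2.** If the actions are $\kappa$-exposed and $\|y-x\|\le\sqrt{s_l}$, then

$$\mathrm{Hel}^2\big(p_{t,l}(\cdot\mid x),p_{t,l}(\cdot\mid y)\big)\le\frac{G\iota}{\kappa\sqrt{s_l}}B_{t,l}(y,x)+T^{-2}.$$

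*Proof.* Drop $t,l$, and write $\phi_a=\phi(a)$ and $p_a(z)=p(a\mid z)$. The set on which $a$ is a maximizer is a polyhedron. Exposure implies that it has nonempty interior and that no three features are collinear. Up to lower-dimensional sets, its boundary therefore consists of facets shared with single actions $b$. Their inward normals are proportional to $\phi_a-\phi_b$.

Let $\omega_{ab}=\omega_{ba}\ge0$ be the integral of the $N(z,sI)$ density over this facet, divided by $\|\phi_a-\phi_b\|$. The divergence theorem and $\nabla h=\sum_ap_a\phi_a$ give

$$\nabla p_a=\sum_b\omega_{ab}(\phi_a-\phi_b),\qquad v^\top\nabla^2h\,v=\frac12\sum_{a,b}\omega_{ab}\langle v,\phi_a-\phi_b\rangle^2.$$

We also have $\nabla p_a=p_a\mu_a/\sqrt s$, where $\mu_a=\mathbb E[\xi/\sqrt s\mid a_t(z+\xi)=a]$. Taking the inner product with $n_a$ shows that

$$\kappa\sum_b\omega_{ab}\le p_a\|\mu_a\|/\sqrt s.$$

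Put $v=y-x$ and $\mathcal I(z)=\sum_a\langle v,\nabla p_a(z)\rangle^2/p_a(z)$. If $\|\mu_a\|\le G$, Cauchy–Schwarz bounds the term for $a$ by

$$\frac{G}{\kappa\sqrt s}\sum_b\omega_{ab}\langle v,\phi_a-\phi_b\rangle^2.$$

Each remaining term is at most $p_a\|\mu_a\|^2\le4p_a(\|\mu_a\|-G/2)_+^2$. By Jensen's inequality, these terms sum to at most $4\mathbb E(\|\xi\|/\sqrt s-G/2)_+^2\le8T^{-4}$. Hence

$$\mathcal I(z)\le\frac{2G}{\kappa\sqrt s}\,v^\top\nabla^2h(z)v+8T^{-4}.$$

Jensen's inequality also gives $\mathcal I\le\|v\|^2/s\le1$.

The Hellinger distance is at most $\frac12\int_0^1\sqrt{\mathcal I(x+\tau v)}\,d\tau$. Split the integral at $1-1/T$, and apply Cauchy–Schwarz with weight $1-\tau$ to the first part. This yields

$$\mathrm{Hel}^2\le\frac\iota2\int_0^1(1-\tau)\mathcal I(x+\tau v)\,d\tau+\frac1{2T^2}.$$

Conclude using $B(y,x)=\int_0^1(1-\tau)\,v^\top\nabla^2h(x+\tau v)v\,d\tau$. ∎

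**Lemma B.3.** If $\rho_l\ge9d/T$, there is a choice of $\lambda_l$ for which $\mathrm{Loss}_l\le\tilde O(d\sqrt{T/\rho_l})$. For $\kappa$-exposed actions, there is a choice for which $\mathrm{Loss}_l\le\tilde O(d^{3/2}/(\kappa\rho_l\sqrt{s_l}))$.

*Proof.* Put $H=2+\nu^{-1/2}(1+\sqrt{8\iota})$. The covariance of $\theta_l$ is at most $I/\nu$. Hence, with probability at least $1-2T^{-4}$,

$$\|\theta_l\|_{\mathcal K}\le H-2\quad\text{and}\quad\|w_l^*\|\le r\sqrt{s_l}.$$

By Lemma B.1 and Cauchy–Schwarz, the complement contributes $O(1)$ to $\mathrm{Loss}_l$. Condition on values of $\theta_1,\dots,\theta_l$ in this event, and drop the index $l$. All masked rewards are now bounded by $H$.

*Bias.* For two net points, the log-likelihood ratio of the corresponding Gaussians has law $N(\tau^2/2,\tau^2)$ under the first, with $\tau\le2r$. It exceeds $\log4$ with probability at most $e^{-1/(8r^2)}=T^{-4}$. Data processing and convexity give $\sum_a(p_w(a)-4\bar p(a))_+\le T^{-4}$. Given the past and $x=x_{t,l-1}$, the proposal has law $\bar p$. The conditional mean of $\hat J_t(w)$ is thus within $HT^{-4}$ of $J_t(\theta_l,x+w)$.

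*Variance.* Let $y_t$ be the masked reward divided by $\rho$ when the layer is selected, and zero otherwise. Then $|\hat J_t(w)-y_t|\le3H/\rho$. We have $(\min\{z,4\}-1)^2\le9(\sqrt z-1)^2$ for $z\ge0$. Convexity of $\mathrm{Hel}^2$ and the triangle inequality then give

$$\mathbb E\sum_wq_t(w)(\hat J_t(w)-y_t)^2\le\frac{9H^2}{\rho}\mathbb E\,\mathrm{Hel}^2(p_{w_t},\bar p)\le\frac{36H^2}{\rho}\mathbb E\,\mathrm{Hel}^2(p_{w_t},p_{w^*}).$$

*Potential.* Suppose $3\lambda H\le\rho$. In round $t$, the potential $\lambda^{-1}\log\sum_we^{\lambda\Pi(w)}$ increases by

$$\frac1\lambda\log\mathbb E_{q_t}e^{\lambda\hat J_t}-\frac1\lambda\log\mathbb E_{q_t}e^{-\lambda c_t}\le\mathbb E_{q_t}[\hat J_t+c_t]+\lambda\mathbb E_{q_t}(\hat J_t-y_t)^2.$$

Sum over $t$ and compare with the net point nearest to $w^*$. By Lemmas 4.2 and B.1, and since $B(y,x)\le2\|y-x\|$, this rounding costs at most $(\|m_l\|_{\mathcal K}+4+2\Lambda)/T^2$ per round. Lemma 4.2 now bounds the contribution of the event to $\mathrm{Loss}_l$ by

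$$\frac{d\log(3T^2)}\lambda+\sum_t\mathbb E\Big[\frac{36\lambda H^2}{\rho}\mathrm{Hel}^2(p_{w_t},p_{w^*})-\Lambda B_t(x+w^*,x+w_t)\Big]+\tilde O(d),\tag{B.1}$$

where the expectation is restricted to the event.

For the first claim, use $\mathrm{Hel}^2\le2$ and $B\ge0$, and take $\lambda=H^{-1}\sqrt{\rho d/T}$. The condition $3\lambda H\le\rho$ follows from $\rho\ge9d/T$, and $H=\tilde O(\sqrt d)$.

For the second claim, take

$$\lambda=\frac{\rho\Lambda\kappa\sqrt{s_l}}{36H^2G\iota}.$$

The condition holds because $\Lambda\le2HG$. By Lemma B.2, the sum in (B.1) is at most $12H/T$. The first term has the claimed order because $H^2/\Lambda=O(\iota)$. ∎

The proofs in Appendices A and B.1 use the bounds on $o_t$ and $\zeta_t$ only through $|o_t+\zeta_t|\le2$.

### B.2 Completing the proof

Take $\alpha=(d^2/T)^{1/3}$ in the general case and $\alpha=d^{3/4}/\sqrt{\kappa T}$ in the exposed case. Each claimed bound is $\tilde O(d\alpha T)$. Since expected regret is at most $6T$, we may assume $4\alpha<\nu$.

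Let $\rho_l=\alpha/\sqrt{s_l}$, and let $L$ be the least integer with $\sqrt{s_L}\le4\alpha/\nu$. Then $L=\tilde O(d)$ and

$$\sum_{l\le L}\rho_l\le\frac{2\alpha}{\nu\sqrt{s_L}}\le1.$$

Also $\rho_l\ge\alpha\ge9d/T$, because $\alpha^2\ge1/T$ and $9d\alpha\le1$.

The choice of layer in round $t$ is independent of $\theta$ and the current proposals. Lemma 4.1 therefore gives

$$\mathcal R_T\le\sum_{l\le L}(\mathrm{Loss}_l)_++T(L\alpha+4\alpha/\nu).$$

By Lemma B.3, the first sum is $\tilde O(d^2\sqrt{T/\alpha})$ in general and $\tilde O(d^{5/2}/(\kappa\alpha))$ in the exposed case. Each is $\tilde O(d\alpha T)$. ∎

## C Proof of Theorem 4.2

Condition on the environment. The symbols $L$, $s_l$, $m_l$, $x_{t,l}$ and $\mathcal G_l$ are redefined in this appendix. Put $\alpha=d^{7/8}T^{-1/8}$, which we may assume is less than 1, and

$$\delta=\alpha/\sqrt d,\quad L=\lceil d^2/\alpha^3\rceil,\quad n=\lceil d\log_2(1+T/\delta^2)\rceil,\quad\Delta=\sqrt n/\delta.$$

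**Probes.** Let $M$ be the Gram matrix of the features probed so far. If some action has $\|\phi_t(a)\|_{(M+\delta^2I)^{-1}}>1$, play it as a probe, update $M$ and start a new epoch. Each probe at least doubles $\det(M+\delta^2I)$, so there are at most $n$ probes. Their times do not depend on $\theta$.

Fix an epoch. Let $P$ project on the eigenvectors of $M$ with eigenvalue at least $\delta^2$, and let $\mathcal E=\{v\in\operatorname{ran}P:\|v\|_M^2\le n\}$. In rounds without a probe, every feature $\phi$ and every $v\in\mathcal E$ satisfy

$$\|(I-P)\phi\|\le\sqrt2\delta,\qquad|\langle v,\phi\rangle|\le\sqrt{2n},\qquad\|v\|\le\Delta.\tag{C.1}$$

Draw a fresh $\tilde\theta\sim N(0,I)$ and compute

$$u=PM^+\sum_{\text{probes }j}\phi_j(R_j-o_j)+(I-P)\tilde\theta.$$

Then $u=P\theta+(I-P)\tilde\theta+e$, where $e=PM^+\sum_j\phi_j\zeta_j$. The vector $e$ is unknown but deterministic. It lies in $\mathcal E$ because $\|e\|_M^2\le\sum_j\zeta_j^2\le n$.

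Draw $Z_1,\dots,Z_L$ independently from $N(0,I/L)$, with average $\bar Z$, and set $u_l=u/L+Z_l-\bar Z$. Computing covariances shows that the vectors $g_l=u_l-e/L$ are i.i.d. $N(0,I/L)$ and independent of $(I-P)\theta$.

**Updates.** Each layer keeps a vector $v_{t,l}\in\mathcal E$, which is zero at the start of the epoch. Set

$$s_l=\frac{L-l+1}{L},\qquad x_{t,l}=\sum_{i<l}\Big(u_i+\frac{v_{t,i}}L\Big).$$

With probability $1-\alpha$, play $a_t(x_{t,L+1})$. Otherwise choose $l\le L$ uniformly, draw $\xi\sim N(0,s_lI)$, and play $a_t(x_{t,l}+\xi)$. From its feature $\phi$ and reward $R$, form

$$y=\frac{\xi}{s_l}\Big[R+\Big\langle\xi-\sum_{i\ge l}u_i-s_lv_{t,l},\,P\phi\Big\rangle\Big]-P\phi.$$

Replace $v_{t,l}$ by the Euclidean projection of $v_{t,l}+\lambda_ly$ on $\mathcal E$, where $\lambda_l=\Delta\sqrt{s_lL/(\alpha dT)}$. All of these steps take polynomial time.

**Analysis.** Put $m_l=(I-P)\theta+P\sum_{i<l}g_i$, so that $m_{L+1}=\theta$. Put $w=e+v_{t,l}$. The square bracket in $y$ equals

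$$F_t(m_l+P\xi,x_{t,l}+\xi)-s_l\langle w,\phi\rangle.\tag{C.2}$$

Let $\mathcal G_l$ be generated by $(I-P)\theta$, by $g_1,\dots,g_{l-1}$ and by the exploration randomness. By (C.2) and induction, $v_{t,l}$ and $x_{t,l}$ are $\mathcal G_l$-measurable.

Define $f_{t,l}(z)=\mathbb E_\xi F_t(m_l+P\xi,x_{t,l}+z+\xi)$, with $\xi\sim N(0,s_lI)$. Since $x_{t,l+1}=x_{t,l}+g_l+w/L$,

$$\mathbb E[f_{t,l+1}(0)\mid\mathcal G_l]=f_{t,l}(w/L).$$

By Lemma B.1 and $\|w\|\le2\Delta$,

$$\mathbb E[f_{t,l+1}(0)-f_{t,l}(0)]\ge\frac1L\mathbb E\langle w,\nabla f_{t,l}(0)\rangle-\frac{C\Delta^2}{L^2s_l}.\tag{C.3}$$

Lemma B.1 and (C.2) also give

$$\langle w,\nabla f_{t,l}(0)\rangle=\mathbb E_\xi\langle w,y\rangle+\mathbb E_\xi\big[\langle w,\xi\rangle\langle w,\varphi_t(x_{t,l}+\xi)\rangle\big].$$

The last term is nonnegative. Indeed, $\varphi_t$ is a subgradient of $h_t$, so its second factor is nondecreasing in the component of $\xi$ along $w$.

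Since $m_l+P\xi\sim N(0,I)$, (C.1) and (C.2) imply $\mathbb E\|y\|^2\le Cdn/s_l$. The projected-gradient inequality (Zinkevich, 2003), with comparator $-e$, states that

$$-\sum\langle w,y\rangle\le\frac{\Delta^2}{2\lambda_l}+\frac{\lambda_l}2\sum\|y\|^2.$$

The sums run over the updates of layer $l$ in the epoch. Each round updates that layer with probability $\alpha/L$. Summing over at most $n+1$ epochs gives

$$\sum_t\mathbb E\langle w,\nabla f_{t,l}(0)\rangle\ge-C\Delta n\sqrt{\frac{dLT}{\alpha s_l}}.$$

Now sum (C.3) over $l$ and $t$. The quantity $f_{t,L+1}(0)$ is the reward of $a_t(x_{t,L+1})$. By (C.1), $\mathbb Ef_{t,1}(0)\ge\mathbb ER(t,\hat A_t)-\sqrt{2d}\,\delta$. Probes and exploration rounds each cost $O(1)$ in expectation. Hence

$$\mathcal R_T\le C\Big(n+\alpha T+\sqrt d\,\delta T+\frac{T\Delta^2(1+\log L)}L+\Delta n\sqrt{\frac{dLT}\alpha}\Big)=\tilde O(\alpha T).\qquad∎$$

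## D Proof of Theorem 4.3

Rotate coordinates so that $\theta=(\theta',\theta'')$, where $\theta''\in\mathbb R^k$ is the projection in Assumption 2.2. Put $L=\lceil2\iota/\nu\rceil=\tilde O(d)$, so that $\sqrt{s_L}\le1/T$.

**Lemma D.1.** Suppose Assumptions 2.1 and 2.2 hold. Let $\mathcal N\subset\mathbb R^k$ be finite, and let $|\mathcal N|L\rho\le1/2$. There is an algorithm that independently marks each round for training with probability $|\mathcal N|L\rho$ and satisfies

$$\mathbb E\sum_{t\text{ unmarked}}\big[R(t,a_t(\theta',z))-R(t,A_t)\big]\le\tilde O\big(d^2\sqrt{T/\rho}\big)$$

for every $z\in\mathcal N$ chosen as a function of $\theta''$.

*Proof.* We may assume $\rho\ge9d/T$, since the bound is otherwise trivial. For each $z\in\mathcal N$, run a copy of LAMP for the task $\theta'$ and the map $x\mapsto a_t(x,z)$. Use the constants of Section 3 and $\rho_l=\rho$. Each marked round trains one uniformly chosen layer of one copy. In unmarked rounds, use EXP3 to choose among the copies' final proposals.

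The vector $\theta'$ is independent of $\theta''$ and the environment. Except with probability $T^{-4}$ over $\theta''$, the part of the reward that does not involve $\theta'$ is $O(\sqrt\iota)$. After rescaling, Lemmas 4.1 and B.3 apply conditionally on $\theta''$. They bound the regret of each copy's final proposals against $a_t(\theta',z)$ by $\tilde O(d^2\sqrt{T/\rho})$. Restricting to unmarked rounds multiplies the expected sum by $1-|\mathcal N|L\rho$.

The proposals do not depend on the choices of EXP3. For $K$ oblivious reward sequences in $[0,1]$, EXP3 has expected regret $O(\sqrt{KT\log K})$ (Auer et al., 2002). Here $|\mathcal N|\le1/\rho\le T$, and all rewards are $O(\sqrt\iota)$ except with probability $T^{-4}$. So EXP3 adds $\tilde O(\sqrt{T/\rho})$, and the exceptional events add $O(1)$. ∎

To prove the theorem, we first localize the task to accuracy $\tilde O(d\epsilon)$. At that scale, training is cheap and $\mathcal N$ can be small. For a sufficiently large constant $C_0$, put

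$$J=5d\iota,\qquad\sigma^2=C_0Jd\iota^2,\qquad\gamma=C_0\epsilon G\sqrt{J\iota}.$$

**The algorithm.** Maintain $(m,\Sigma)$, initially $(0,I)$, and a buffer. In round $t$, give each action the interval with center $o_t(a)+\langle m,\phi_t(a)\rangle$ and radius $G\|\phi_t(a)\|_\Sigma$. Call an action *plausible* if its upper endpoint is at least every lower endpoint.

If a plausible action has radius greater than $\gamma$, play the plausible action of largest radius and add the round to the buffer. Otherwise pass the round, restricted to plausible actions, to the algorithm of Lemma D.1, configured below.

When the buffer's Gram matrix $M$ satisfies $\operatorname{tr}(\Sigma M)\ge\sigma^2$, form

$$X=\sum_{j\in\text{buffer}}\phi_j(R_j-o_j)+Z,\qquad Z\sim N(0,\sigma^2(M+I)).$$

Update $(m,\Sigma)$ by Bayes' rule as if $X\sim N(M\theta,\sigma^2(M+I))$. Then empty the buffer and restart the inner algorithm. This starts a new epoch.

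The precision increment $M(M+I)^{-1}M/\sigma^2$ lies between $(M-I)/\sigma^2$ and $M/\sigma^2$. Each update therefore multiplies $\det\Sigma^{-1}$ by at least $3/2$, while $\Sigma^{-1}\preceq(1+T)I$. So there are at most $J$ epochs. In each epoch $\operatorname{tr}(\Sigma M)\le2\sigma^2$, so the buffer holds at most $2\sigma^2G^2/\gamma^2$ rounds.

**Change of measure.** Define the nonnegative quantity

$$\Gamma=\sum_t\big[h_t(\theta)-o_t(A_t)-\langle\theta,\phi_t(A_t)\rangle\big].$$

By Assumption 4.1, the regret in the theorem is at most $\mathbb E\Gamma+2\epsilon T$.

Let $\mathbb Q$ be the law obtained by deleting $\sum_j\phi_j\zeta_j$ from each statistic $X$ and leaving everything else unchanged. Split each buffered $\zeta_j$ into its conditional mean and a centered part $\tilde\zeta_j$, which is conditionally 1-sub-Gaussian. The self-normalized inequality (Abbasi-Yadkori et al., 2011, Theorem 1) gives

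$$\Big\|\sum_j\phi_j\tilde\zeta_j\Big\|^2_{(M+I)^{-1}}\le\log\det(M+I)+2\log(1/\delta)$$

with probability at least $1-\delta$ in each epoch. The conditional means contribute a squared norm of at most $\epsilon^2$ times the buffer size. With $\delta=T^{-4}/J$, we obtain, except with probability $T^{-4}$,

$$v:=\sum_{\text{epochs}}\frac1{\sigma^2}\Big\|\sum_j\phi_j\zeta_j\Big\|^2_{(M+I)^{-1}}\le J\Big(\frac{4\epsilon^2G^2}{\gamma^2}+\frac{Cd\iota}{\sigma^2}\Big)\le\frac1{32\iota}.$$

Under $\mathbb P$, the quantity $\log(d\mathbb P/d\mathbb Q)-v/2$ is a martingale with Gaussian increments and total conditional variance $v$. Thus $\mathbb P(\log(d\mathbb P/d\mathbb Q)>1)\le2T^{-4}$. Since $0\le\Gamma\le2T(1+\|\theta\|_{\mathcal K})$,

$$\mathbb E\Gamma\le e\,\mathbb E_{\mathbb Q}\Gamma+O(1).\tag{D.1}$$

**Regret under $\mathbb Q$.** Condition on the observed sequence and on the statistics preceding an epoch. These determine the epoch's length, its buffered rounds and its plausible sets. Under $\mathbb Q$, the vector $\vartheta=\Sigma^{-1/2}(\theta-m)$ is standard Gaussian. The residuals depend on it only through $k$ known linear functionals.

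The event $\|\vartheta\|>G$ has probability at most $T^{-4}$ per epoch and contributes $O(J)$ in total. Outside it, every interval contains $o_t(a)+\langle\theta,\phi_t(a)\rangle$. Then $\hat A_t$ is plausible, and playing a plausible action adds at most four times the largest plausible radius to $\Gamma$. By Cauchy–Schwarz, the buffered rounds contribute at most $4G\sigma\sqrt{2JT}$.

The remaining rounds form an instance of (2.1) with task $\vartheta$ and features $\Sigma^{1/2}\phi_t(a)$, of norm at most $\gamma/G$. The plausible centers differ by at most $2\gamma$. After subtracting a known constant in each round and dividing rewards by $1+2\gamma$, this instance satisfies Assumptions 2.1 and 2.2.

Let $\mathcal N$ be an $(\epsilon G/\gamma)$-net of the radius-$G$ ball in $\mathbb R^k$, so $|\mathcal N|\le(3\gamma/\epsilon)^k$. Choose $\rho$ so that $|\mathcal N|L\rho=\epsilon/(4\gamma)$, and let $z$ be the net point nearest to $\vartheta''$. The contributions to $\mathbb E_{\mathbb Q}\Gamma$ are as follows.

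- Marked rounds contribute at most $\epsilon T$.
- The comparator $a_t(\vartheta',z)$ contributes at most $2\epsilon$ per round.
- Passing from the true rewards in Lemma D.1 to the rewards in $\Gamma$ costs at most $2\epsilon$ per round. This uses Assumption 4.1, which also holds under $\mathbb Q$.

Therefore

$$\mathbb E_{\mathbb Q}\Gamma\le5\epsilon T+4G\sigma\sqrt{2JT}+\tilde O\big(J(1+2\gamma)d^2\sqrt{T/\rho}\big).$$

Here $\gamma/\epsilon=\tilde O(d)$ and $1/\rho\le d^{k+2}(C\iota)^{C(k+1)}$. Substituting in (D.1) and using $5e+2<16$ proves the theorem. ∎

## E Proof of Corollary 4.1

Condition on $\hat p$. On the exceptional event in Section 4.3, replace every $\zeta_t$ by zero. This event depends only on $\theta^{\rm mis}$, so Assumption 2.2 is preserved. By Cauchy–Schwarz, the replacement changes regret by $O(1)$.

Now $|\zeta_t|\le3$. Take $\mathcal K$ to be the closed convex hull of the vectors $\Sigma_0^{1/2}\Phi(y,a)$. Jensen's inequality and the symmetry of $\theta$ give $|o_t|\le1$ and $\mathbb E\|\theta\|_{\mathcal K}^2\le1$. So Assumption 2.1 holds after dividing rewards by 3. By Pinsker's inequality, outside the exceptional event,

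$$\delta_t:=\max_a\big|\langle\theta^\star,\mathbb E[\Phi(Y_t,a)\mid S_{1:t}]-\hat\phi_{t,a}\rangle\big|\le2\sqrt{D_t}.$$

**(i)** Apply Lemma D.1 with a net of the radius-$G$ ball of mesh $\tau=3GT^{-1/(k+3)}$. Its size is $n\le T^{k/(k+3)}$. Let $z$ be the net point nearest to $\theta''$.

The comparator $a_t(\theta',z)$ is a function of $(\theta,S_{1:t})$. When $\|\theta''\|\le G$, its conditional mean reward is therefore within $2\delta_t+2\tau$ of that of $A_t^\dagger$. Each marked round costs $O(1)$ in expectation. Hence

$$\mathcal R_T^\dagger\le4\sum_t\mathbb E\sqrt{D_t}+2\tau T+\tilde O\big(nd\rho T+d^2\sqrt{T/\rho}\big).$$

Take $\rho=(d^2/(n^2T))^{1/3}$. If $nL\rho>1/2$, the claimed bound is trivial.

**(ii)** Assumption 4.1 holds for $\mathcal F_{t-1}=\sigma(\theta,S_{1:t},Y_{1:t-1},\eta_{1:t-1})$, with bias $2\sqrt D$ on the original reward scale. Apply Theorem 4.3.

**(iii)** We use a Gaussian form of the isolation argument (compare Beier and Vöcking, 2006). Condition on $S_{1:t}$, which fixes $\delta_t$ because $k=0$. Let $\mathrm{gap}(\theta)$ be the difference between the two largest values of $o_t(a)+\langle\theta,\phi_t(a)\rangle$. For $s>0$ and an independent $\xi\sim N(0,I)$,

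$$\mathbb E[h_t(\theta+s\xi)-h_t(\theta)]=\mathbb E\big[h_t(\sqrt{1+s^2}\,\theta)-h_t(\theta)\big]\le s^2/2.$$

The features of the two best actions are at distance at least $\kappa$. Keeping only those two actions in the maximum gives

$$\mathbb E_\xi h_t(\theta+s\xi)-h_t(\theta)\ge s\kappa\,\mathbb E(\xi_1-1)_+\,\mathbf 1\{\mathrm{gap}(\theta)\le s\kappa\}.$$

Since $\mathbb E(\xi_1-1)_+>1/13$, the choice $s=2\delta_t/\kappa$ yields $\mathbb P(\mathrm{gap}\le2\delta_t)\le13\delta_t/\kappa^2$.

The plug-in oracle loses nothing relative to $A_t^\dagger$ outside this event, and at most $2\delta_t$ on it. Its expected loss is thus at most $26\delta_t^2/\kappa^2\le104D_t/\kappa^2$. Adding the second bound of Theorem 4.1 completes the proof. ∎
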